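\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Instability of linear $L^2$-boosting under subsampling:\\
sharp bounds for the Gaussian kernel smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the vanishing learning rate asymptotic, stochastic $L^2$-boosting with a linear base learner is driven by the average of the learner over subsamples \citep{DE20}. We show that this averaging can destroy stability. Without subsampling, the Gaussian Nadaraya--Watson learner is stable on every design with distinct points. With subsampling, it is unstable on regular grids and on almost all large random designs, in every dimension, even if only one observation is left out at each step. We find the exact order of the exponential growth rate, which is $(nh^p)^{-2}$ for bandwidth $h$ and a fixed subsampling rate. For oversmoothing bandwidths, we deduce that the best excess test error over a H\"older ball of order $\beta$ is of exact order $(h^2/\log n)^\beta$. This is polynomially worse than the minimax rate, and no stopping rule improves it. In contrast, Mat\'ern kernels of every order remain stable under subsampling.
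\end{abstract}

\noindent
\textbf{Keywords:} boosting, subsampling, kernel regression, stability, non-normal matrix, lower bound.\\
\textbf{Mathematics subject classification:} 62G08, 15A42.

\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} builds a regression estimate from many small corrections, each obtained by fitting a base learner to the current residuals. It usually comes with two recommendations: use a small learning rate, and fit each correction on a random subsample \citep{F02}. For a linear base learner and the square loss, the algorithm is governed by the spectrum of the smoothing matrix. \citet{BY03} used this to prove that a very weak spline smoother, boosted for long enough, is minimax optimal.

The Nadaraya--Watson smoother is also well understood when every step uses the full sample. \citet{PLH09} showed that each step reduces the order of the bias. \citet{DT08} proved that the spectrum lies in $[0,1]$ when the kernel is positive definite. \citet[Theorem~3.2]{CHM08} proved a converse: for other kernels, boosting diverges on large random designs. The Gaussian kernel is thus the standard example of a kernel that can be boosted safely.

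We ask what becomes of this conclusion under subsampling. Consider the model
\begin{equation}\label{eq:model}
Y_i=f(x_i)+\varepsilon_i,\quad 1\le i\le n,
\end{equation}
with $x_i\in[0,1]^p$ and independent $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$. Stochastic boosting with base learner $L$ and learning rate $\lambda\in(0,1)$ starts from the empirical mean $\hat F_0^\lambda=\bar Y_n$ and iterates
\begin{equation}\label{eq:algo}
\hat F_{m+1}^\lambda(x)=\hat F_m^\lambda(x)+\lambda L\big(x;(x_i,Y_i-\hat F_m^\lambda(x_i))_{i\in\xi_{m+1}}\big),
\end{equation}
where $\xi_1,\xi_2,\dots$ are independent uniform subsets of $\{1,\dots,n\}$ of size $k$. \citet{DE20} proved that, for linear $L$, the function $\hat F^\lambda_{[t/\lambda]}$ has a deterministic limit $\hat F_t$ as $\lambda\to0$. The limit has the same form as without subsampling, with the smoothing matrix $S$ replaced by its average $\bar S$ over subsamples. They also studied its stability and the decay of its training error in terms of the spectrum. One would like to complete their results by showing that $\bar S$ inherits these properties from $S$, at least for large samples or mild subsampling.

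We prove that no such improvement holds, and we measure the failure exactly. The counterexample combines their first example of a linear learner with their first example of a randomization. For the Gaussian Nadaraya--Watson learner, subsampling creates eigenvalues with negative real part, even when $k=n-1$. We determine the order of the resulting growth rate and of the best attainable test error. We also show that the smoothness of the kernel is responsible, since Mat\'ern kernels remain stable.

To our knowledge, the earlier divergence results for kernel smoothers all concern learners that already diverge on the full sample. Later work on vanishing learning rates treats softmax trees and kernel gradient flows \citep{DD21,DD26}. \citet{T26} analyzes randomized ridge learners in high dimension and finds that subsampling can help at small learning rates, its cost being a variance proportional to $\lambda$. The cost found here does not vanish with $\lambda$. The guarantees of \citet{SBW23} for bagging concern a different notion of stability, namely the sensitivity of a fit to one observation.

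Our results have some limitations. The bandwidth must tend to zero, although a power of $1/\log n$ is enough. The test error is evaluated at the design points. The instability is slow, so it matters for weak learners boosted for a long time, and we claim no loss for a tuned bandwidth and a few iterations.

Section~\ref{sec:gauss} states the bounds on the growth rate (Theorem~\ref{thm:growth}) and on the test error (Theorem~\ref{thm:risk}). Section~\ref{sec:stable} treats Mat\'ern kernels (Theorem~\ref{thm:matern}) and smoothing splines. Section~\ref{sec:illustration} gives an eight-point example and explains the mechanism. Section~\ref{sec:proofs} contains the proofs.

\section{Stochastic boosting with Gaussian base learner}\label{sec:gauss}

\subsection{Framework}

Let $K:\R^p\to(0,1]$ be a kernel with $K(0)=1$, let $h>0$ be a bandwidth, and put $K_{ij}=K((x_i-x_j)/h)$. In this section, $K(z)=e^{-|z|^2/2}$. The averaged Nadaraya--Watson learner has weights and smoothing matrix
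\[
\bar g_j(x)=\E_\xi\left[\frac{\mathbf 1_{\{j\in\xi\}}K((x-x_j)/h)}{\sum_{l\in\xi}K((x-x_l)/h)}\right],
\qquad \bar S=(\bar g_j(x_i))_{1\le i,j\le n}.
\]
Note that $\bar S1_n=1_n$. Write $J=I-n^{-1}1_n1_n^T$. By \citet[Corollary~3.5]{DE20}, $\hat F^\lambda_{[t/\lambda]}(x)$ converges in quadratic mean, for fixed data, to
\begin{equation}\label{eq:limit}
\hat F_t(x)=\bar Y_n+\sum_{j=1}^n\bar g_j(x)\int_0^tR_{u,j}\,\rmd u,
\qquad R_t=e^{-t\bar S}JY.
\end{equation}
The vector $R_t$ is that of the residuals $Y_i-\hat F_t(x_i)$.

Following these authors, we call the procedure \emph{stable} if $\sup_t\|\hat F_t\|_\infty<\infty$ for every input $Y$. By \eqref{eq:limit}, this holds if all eigenvalues of $\bar S$ have positive real part. When $k=n$ and the $x_i$ are distinct, $\bar S$ is the product of a positive diagonal matrix and the positive definite matrix $(K_{ij})$. The procedure is then stable for every bandwidth.

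We consider a sequence of deterministic designs, with $h$ and $k$ depending on $n$, and set
\[
N=nh^p,\qquad \kappa=\frac{n-k}{k}.
\]
Thus $N$ is the local sample size and $\kappa$ is the odds of being left out.

\begin{assumption}\label{ass}
There are constants $\delta,s_0\in(0,1)$ and a positive Lipschitz density $\varphi$ on $[0,1]^p$ such that, for large $n$:
\begin{enumerate}
\item[i)] $h\le(\log n)^{-10p}$, $N\ge n^\delta$ and $k\ge s_0n$;
\item[ii)] every product of intervals $Q\subset[0,1]^p$ with sides at most $h$ satisfies
\[
\Big|\frac1n\#\{i:x_i\in Q\}-\int_Q\varphi\Big|\le n^{-\delta}h^p.
\]
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:design}
If $i)$ holds, then $ii)$ holds for regular grids after decreasing $\delta$. It also holds almost surely, with $\delta/3$ in place of $\delta$, for i.i.d.\ points with density $\varphi$. Indeed, by Bernstein's inequality, the count in one box deviates from its mean by $n^{-\delta/3}N/2$ with probability at most $2\exp(-cn^{\delta/3})$. It suffices to consider the polynomially many boxes with corners in $n^{-2}\mathbb Z^p$ and to apply the Borel--Cantelli lemma.
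\end{example}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend on the fixed parameters of the problem, but not on $n$, $h$, $k$ or $t$.

\subsection{Instability of the vanishing learning rate limit}

The growth rate is given by
\begin{equation}\label{eq:rho}
\rho=\max_{m\ge2}\rho_m,\qquad \rho_m=\kappa^{m/(m-1)}N^{-m},
\end{equation}
where $m$ ranges over the integers. This reduces to $\rho=(\kappa/N)^2$ as soon as $\kappa\ge N^{-2}$.

\begin{theorem}\label{thm:growth}
Suppose Assumption~\ref{ass} holds and $k\le n-1$. For all large $n$:
\begin{enumerate}
\item[i)] the matrix $\bar S$ has at least $c\,h^{-p}(\log n)^{-2p}$ eigenvalues, counted with multiplicity, whose real part is at most $-c\rho$;
\item[ii)] in the Euclidean operator norm,
\[
e^{c\rho t}\le\|e^{-t\bar S}\|\le Ce^{C\rho t},\quad t\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{example}
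Take $p=1$ and $h=n^{-1/5}$. The growth rate is of order $n^{-8/5}$ when each step uses half of the sample. It is of order $n^{-18/5}$ when each step leaves out a single observation.
\end{example}

\subsection{Training and test error}

Without subsampling, the training error $n^{-1}\|R_t\|^2$ tends to zero. With subsampling it explodes, and no choice of the learning rate prevents this in expectation.

\begin{corollary}\label{cor:train}
Under the assumptions of Theorem~\ref{thm:growth} and for large $n$, the procedure is unstable, and $\|R_t\|\to\infty$ for Lebesgue-almost every $Y\in\R^n$. In model \eqref{eq:model}, for all $t\ge0$, $\lambda\in(0,1)$ and $m\ge0$,
\[
\E\|R_t\|^2\ge\sigma^2e^{2c\rho t},\qquad
\E\sum_{i=1}^n\big(Y_i-\hat F_m^\lambda(x_i)\big)^2\ge\sigma^2(1+c\lambda\rho)^{2m}.
\]
\end{corollary}

One might hope that early stopping makes the instability harmless. To examine this, consider
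\[
\mathcal E(t)=\frac1n\sum_{i=1}^n\big(\hat F_t(x_i)-f(x_i)\big)^2.
\]
Given the training sample, the expected test error with fixed covariates is $\sigma^2+\mathcal E(t)$. For $\beta>0$, let $\mathcal F_\beta$ be the unit ball of the H\"older space $C^\beta(\R^p)$. The minimax rate over $\mathcal F_\beta$ is $n^{-2\beta/(2\beta+p)}$ and corresponds to $nh^{2\beta+p}\asymp1$. A weak learner uses a larger bandwidth.

\begin{theorem}\label{thm:risk}
Suppose Assumption~\ref{ass} holds, $k\le n-1$ and $nh^{2\beta+p}\ge n^\delta$. For all large $n$:
\begin{enumerate}
\item[i)] there is $f\in\mathcal F_\beta$ such that, with probability at least $1-C/n$,
\[
\inf_{t\ge0}\mathcal E(t)\ge c\Big(\frac{h^2}{\log n}\Big)^{\beta};
\]
\item[ii)] this order is attained at $t=N^2$:
\[
\sup_{f\in\mathcal F_\beta}\E[\mathcal E(N^2)]\le C\Big(\frac{h^2}{\log n}\Big)^{\beta}.
\]
\end{enumerate}
\end{theorem}

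The lower bound holds for all $t$ simultaneously. It therefore applies to cross-validation, and even to an oracle that knows $f$.

The next statement confirms that the loss is due to subsampling. It parallels known results on Gaussian kernel regularization \citep{LB04,LR25}, and we include it only as a benchmark. The time it requires is exponential in a power of $n$.

\begin{proposition}\label{prop:full}
If Assumption~\ref{ass} holds, $k=n$ and $nh^{2\beta+p}\ge n^\delta$, then
$\inf_t\sup_{f\in\mathcal F_\beta}\E[\mathcal E(t)]\le Cn^{-2\beta/(2\beta+p)}$.
\end{proposition}

For $h=(\log n)^{-10p}$, leaving out one observation per step thus turns the minimax rate into a logarithmic one.

\section{Base learners that remain stable}\label{sec:stable}

The Mat\'ern kernel of order $r>p/2$ has Fourier transform proportional to $(1+|\omega|^2)^{-r}$. The case $r=(p+1)/2$ is $K(z)=e^{-|z|}$. After rescaling, these kernels converge to the Gaussian kernel as $r\to\infty$, but none of them shares its instability.

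\begin{theorem}\label{thm:matern}
Let $K$ be a Mat\'ern kernel. Suppose Assumption~\ref{ass} holds and $|x_i-x_j|\ge n^{-4}$ for $i\ne j$. Then, for all large $n$, the eigenvalues of $\bar S$ have positive real part and $\sup_{t\ge0}\|e^{-t\bar S}\|\le C$. In particular, the procedure is stable and its training error tends to zero.
\end{theorem}

For large $n$, the separation condition holds for the designs of Example~\ref{ex:design}, almost surely in the random case.

The other learner considered by \citet{DE20} is the smoothing spline of order $r$ in dimension one. On a subsample $\xi$, it minimizes $\sum_{i\in\xi}(Y_i-L(x_i))^2$ plus a fixed positive multiple of $\int_0^1(L^{(r)})^2$. All the subsampled fits are symmetric for one common quadratic form, as in the randomized projection methods of \citet{GR15}, and this gives stability directly.

\begin{proposition}\label{prop:spline}
For the smoothing spline of order $r$, distinct design points and any $k>r$, the eigenvalues of the averaged smoothing matrix lie in $(0,1]$.
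\end{proposition}

\section{Illustration}\label{sec:illustration}

The instability can be checked by hand on a small design. Place $n=8$ points at the vertices of $[0,1]^3$, use the Gaussian kernel, and put $\vartheta=1/(4h^2)$. The matrix $\bar S$ commutes with the coordinate reflections of the cube, so the parity vector $((-1)^{|x_i|^2})_i$ is an eigenvector. Its eigenvalue is the average fitted value at the origin. For $k=8$, this is $\tanh^3\vartheta>0$.

Now take $k=2$. The twelve pairs of equal parity cancel out. The other sixteen pairs are classified by the Hamming distances from the origin to their even and odd vertex:
\[
\begin{array}{l|cccc}
\text{distances}&(0,1)&(2,3)&(2,1)&(0,3)\\\hline
\text{number of pairs}&3&3&9&1\\
\text{fitted value}&\tanh\vartheta&\tanh\vartheta&-\tanh\vartheta&\tanh3\vartheta
\end{array}
\]
The eigenvalue is $(\tanh3\vartheta-3\tanh\vartheta)/28$, which is negative for every bandwidth.

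For large samples, the following heuristic guides the proof. Given that observation $j$ is selected, the denominator of the smoother at $x_i$ is inflated in proportion to $K_{ij}$. Averaging therefore subtracts a small multiple of $K^2$ from the kernel. For a uniform design and away from the boundary, $\bar S$ multiplies a wave of frequency $\omega/h$ by about
\[
e^{-|\omega|^2/2}-\frac{\kappa}{(4\pi)^{p/2}N}\,e^{-|\omega|^2/4}.
\]
The second term decays more slowly than the first, and the difference has a negative minimum of order $(\kappa/N)^2$. For a Mat\'ern kernel, the Fourier transforms of $K$ and $K^2$ decay at the same rate, so the sign does not change.

This is not a proof. The matrix $\bar S$ is not normal, and its asymmetry and the irregularity of the design are far larger than $\rho$. Even a vector $v$ with $v^T\bar Sv<0$ would not produce an unstable eigenvalue. We will instead compare the resolvent of $\bar S$ at scale $\rho$ with that of a symmetric matrix, and show that the latter has too many negative eigenvalues for the asymmetry to remove them all.

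\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We write $\Lambda=\log n$ and always take $n$ large. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every $b$. A matrix $X$ has \emph{numerical rank} at most $r$ if it is at negligible distance from a matrix of rank at most $r$. Its Frobenius norm then satisfies
\begin{equation}\label{eq:frob}
\|X\|_F^2\le r\|X\|^2+o(1).
\end{equation}
For a set of indices $\mathcal I$, we denote by $\Pi_{\mathcal I}$ the corresponding coordinate projection.

Put $z_i=x_i/h\in\mathcal Z=[0,1/h]^p$ and $\nu=N^{-1}\sum_i\delta_{z_i}$. By Assumption~\ref{ass},
$|\nu(Q)-\int_Q\varphi(hz)\rmd z|\le n^{-\delta}$
for boxes $Q\subset\mathcal Z$ with sides at most $1$. Partition $\mathcal Z$ into $\lceil1/h\rceil^p$ equal cubes, called \emph{cells}. Subdividing a cell $Q$ into $\lceil n^{\delta/(p+1)}\rceil^p$ cubes gives
\begin{equation}\label{eq:quad}
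\Big|\int_Q\psi\,\rmd\nu-\int_Q\psi(z)\varphi(hz)\,\rmd z\Big|\le Cn^{-\delta/(p+1)}\|\psi\|_{C^1(Q)}.
\end{equation}
Every cell has $\nu$-mass between $c$ and $C$. For Gaussian and Mat\'ern kernels, the function $d=K*\nu$ therefore satisfies $c\le d_i\le C$, where $d_i=d(z_i)$. We set
\[
\pi_{ij}=\frac{K_{ij}}{Nd_i},\qquad P_{l,i}=\sum_j\pi_{ij}^l,\qquad G_m=\frac1N\big(K_{ij}^m\big)_{1\le i,j\le n}.
\]
Then $P_{1,i}=1$ and $P_{l,i}\le(C/N)^{l-1}$, and each $G_m$ is positive semidefinite.

\begin{lemma}\label{lem:exp}
Let $K$ be Gaussian or Mat\'ern and fix $b>0$. For every sufficiently large fixed even integer $M$,
\begin{equation}\label{eq:exp}
\bar S=\sum_{m=1}^MN^{1-m}\diag(a_{m,i}d_i^{-m})\,G_m+\Delta,\qquad\|\Delta\|\le n^{-b},
\end{equation}
where, uniformly in $i$,
\[
a_{1,i}=1+O(\kappa/N),\quad a_{2,i}=-\kappa+O(\kappa/N),\quad
a_{m,i}=-\kappa+O(\kappa^2+\kappa/N)\ \ (m\ge3).
\]
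Moreover, $a_{m,i}=\mathcal A_m(P_{2,i},\dots,P_{M,i})$ for polynomials $\mathcal A_m$ that do not depend on $i$, have bounded degrees and coefficients, and satisfy $\mathcal A_1(0)=1+O(1/n)$.
\end{lemma}

\begin{proof}
Fix $i$ and drop it from the notation. Let $s=k/n$, $\eta_l=s^{-1}\mathbf 1_{\{l\in\xi\}}-1$ and $Z=\sum_l\pi_l\eta_l>-1$. Then
\[
\bar S_{ij}=\E\frac{\pi_j(1+\eta_j)}{1+Z}
=\pi_j\sum_{q=0}^{M-1}(-1)^q\,\E[(1+\eta_j)Z^q]+\Delta_{ij},
\qquad \Delta_{ij}=\E\frac{\pi_j(1+\eta_j)Z^M}{1+Z}.
\]
We have $\Delta_{ij}\ge0$ and $\sum_j\Delta_{ij}=\E Z^M$. The expectation of a convex function of a sample sum can only increase when the sample is drawn with replacement \citep[Theorem~4]{H63}. Rosenthal's inequality then gives $\E Z^M\le C(P_2^{M/2}+P_M)\le CN^{-M/2}$. Hence $\|\Delta\|\le C\sqrt n\,N^{-M/2}\le n^{-b}$ if $M$ is large.

By exchangeability, $\E[\eta_{l_0}\cdots\eta_{l_q}]$ depends only on which indices coincide. M\"obius inversion on the lattice of partitions $\mathfrak p$ of $\{0,\dots,q\}$ gives coefficients $\gamma(\mathfrak p)$ such that
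\[
\E[\eta_{l_0}\cdots\eta_{l_q}]=\sum_{\mathfrak p}\gamma(\mathfrak p)\,\mathbf 1\{l\text{ is constant on each block of }\mathfrak p\}.
\]
For independent variables, $\gamma(\mathfrak p)$ would equal $\prod_{B\in\mathfrak p}\gamma_{|B|}$, where $\gamma_r$ is the $r$th cumulant of $\eta_1$. The product $\eta_{l_0}\cdots\eta_{l_q}$ is a polynomial with bounded coefficients in the indicators $\mathbf 1_{\{l\notin\xi\}}$, and $r$ given indices are all left out with probability
\[
(1-s)\prod_{u=1}^{r-1}\frac{n-k-u}{n-u}=(1-s)^r+O(\kappa/n).
\]
It follows that $\gamma(\mathfrak p)=\prod_B\gamma_{|B|}+O(\kappa/n)$. The variable $\eta_1$ equals $\kappa$ with probability $s$ and $-1$ otherwise. Thus $\gamma_1=0$, $\gamma_2=\kappa$, and $\gamma_r=(-1)^r\kappa+O(\kappa^2)$ for $r\ge3$.

Denoting by $B_0$ the block that contains $0$, we obtain
\[
\pi_j\E[\eta_jZ^q]=\sum_{\mathfrak p}\gamma(\mathfrak p)\,\pi_j^{|B_0|}\prod_{B\ne B_0}P_{|B|},
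\qquad
\pi_j\E[Z^q]=\pi_j\sum_{\mathfrak p}\gamma(\mathfrak p)\prod_BP_{|B|},
\]
where the second sum runs over the partitions of $\{1,\dots,q\}$. Define $a_m$ by collecting the coefficients of $\pi_j^m$. A term with a factor $P_{|B|}$ contributes $O(\kappa/N)$: either $|B|=1$ and $\gamma(\mathfrak p)=O(\kappa/n)$, or $P_{|B|}=O(1/N)$ and $\gamma(\mathfrak p)=O(\kappa)$. The remaining terms are $\pi_j\E[Z^0]=\pi_j$ and those of the one-block partitions, which contribute $(-1)^{m-1}\gamma_m+O(\kappa/n)$ to $a_m$. All the claims follow.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gauss}}

Here $K$ is Gaussian. We denote by $\mathcal P_D$ the polynomials of degree at most $D$ in each variable.

\begin{lemma}\label{lem:poly}
Let $Q$ be a cube of side $\ell$, and let $y>0$ and $z'\in\R^p$. There is a real $P\in\mathcal P_D$ with
\[
\sup_{z\in Q}|K(z-z')^m-P(z)|\le2^{p+1}y^{-1}e^{m\ell^2y^2}(1+y)^{-D}.
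\]
For a cell and $D=\lceil\Lambda\rceil$, the error can be made negligible. Consequently, if the points $(z_i)_{i\in\mathcal I}$ lie in $q$ cells, then $\Pi_{\mathcal I}G_m$ has numerical rank at most $Cq\Lambda^p$.
\end{lemma}

\begin{proof}
A function that is analytic and bounded by $B$ in the Bernstein ellipse of parameter $1+y$ is within $2By^{-1}(1+y)^{-D}$ of a polynomial of degree $D$ on $[-1,1]$ \citep[Theorem~8.2]{Tr13}. This ellipse lies in the strip $|\operatorname{Im}w|\le y$. Each of the $p$ factors of $K(\cdot-z')^m$ is therefore approximated within $\theta=2y^{-1}e^{m\ell^2y^2}(1+y)^{-D}$. If $\theta\le1$, the product has error at most $(1+\theta)^p-1\le2^p\theta$. Otherwise take $P=0$. For a cell, choose $y=\sqrt\Lambda$. The rank bound follows by approximating every column of $G_m$ on every cell.
\end{proof}

We now assume $k\le n-1$, so that $1/n\le\kappa\le1/s_0$. Then $n^{-4}\le\rho\le CN^{-2}$, and the maximum in \eqref{eq:rho} is attained at some $m_*\le5/\delta$. Apply Lemma~\ref{lem:exp} with $b=6$ and $M\ge5/\delta$, and put
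\[
A=\diag\Big(\frac{a_{1,i}}{d_i}\Big),\quad T_m=A^{1/2}G_mA^{1/2},\quad
B_m=\diag\Big(-\frac{a_{m,i}\,d_i^{1-m}}{\kappa\,a_{1,i}}\Big),\quad \alpha_m=\kappa N^{1-m}.
\]
The matrices $A$, $A^{-1}$ and $B_m$, $m\ge2$, are bounded, and $\alpha_m=\rho_m^{1-1/m}$. The matrix $\bar S$ is similar to
\[
\Sigma=A^{-1/2}\bar SA^{1/2}=T_1-\sum_{m=2}^M\alpha_mB_mT_m+\Delta',\qquad\|\Delta'\|\le Cn^{-6}.
\]

The grid of mesh $h^{-1/2}$ cuts $\mathcal Z$ into boxes, called \emph{regions}. Let $\bar d_i=(2\pi)^{p/2}\varphi(hz)$, where $z$ is the center of the region containing $z_i$, and let $\bar B_m=\diag(\bar d_i^{\,1-m})$. We compare $\Sigma$ with the symmetric matrix
\[
H=T_1-\frac12\sum_{m=2}^M\alpha_m(\bar B_mT_m+T_m\bar B_m).
\]
Perturbations at scale $\tau>0$ are measured using $W_\tau=(T_1+\tau I)^{-1/2}$.

\begin{lemma}\label{lem:res}
For $2\le m\le M$, $\tau\ge\rho$ and every matrix $B$,
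\begin{equation}\label{eq:rel}
\alpha_m\|W_\tau BT_mW_\tau\|\le C\|B\|(\rho_m/\tau)^{1-1/m}.
\end{equation}
Moreover, there is a constant $C_0\ge1$ with the following property. If $X\in\{\Sigma,H\}$, $|\zeta|\ge C_0\rho$ and $|\arg\zeta|\le3\pi/4$, then $X+\zeta I$ is invertible and
\begin{equation}\label{eq:res}
(X+\zeta I)^{-1}=W_{|\zeta|}\,\Theta\,W_{|\zeta|}\quad\text{with }\|\Theta\|\le6.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat v(\omega)=N^{-1/2}\sum_jv_je^{-\rmi\omega\cdot z_j}$, and let $U$ map $v\in\mathbb C^n$ to the restriction of $\hat v$ in $L^2(\{|\omega|\le\Lambda\})$. Then
\[
\|Uv\|^2\le C\int_{\R^p}e^{-|\omega|^2/(2\Lambda^2)}|\hat v(\omega)|^2\rmd\omega
=\frac{C\Lambda^p}{N}\sum_{i,j}\bar v_iv_je^{-\Lambda^2|z_i-z_j|^2/2}\le C\|v\|^2.
\]
The last step bounds the row sums, using that cubes of side $1/\Lambda$ have $\nu$-mass at most $C\Lambda^{-p}$.

Put $u(\omega)=e^{-|\omega|^2/2}$. By Fourier inversion, $G_m=(2\pi m)^{-p/2}U^*u^{1/m}U$ up to a negligible matrix, for $1\le m\le M$. Hence $\|G_mv\|^2\le C\int u^{2/m}|Uv|^2$, up to a negligible multiple of $\|v\|^2$. For $m\ge2$ we have $u^{2/m}\le\tau^{2/m-1}(u+\tau)$. Since $\tau\ge n^{-4}$, the negligible terms can be absorbed, and
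\[
\|G_mv\|^2\le C\tau^{2/m-1}\big(v^*G_1v+\tau\|v\|^2\big).
\]
Replacing $v$ by $A^{1/2}v$ gives $\|T_mW_\tau\|\le C\tau^{1/m-1/2}$. Together with $\|W_\tau\|\le\tau^{-1/2}$, this proves \eqref{eq:rel}.

By \eqref{eq:rel} and its transpose, $\|W_\tau(X-T_1)W_\tau\|\le1/6$ for $\tau\ge C_0\rho$, if $C_0$ is large. For $\tau=|\zeta|$, the matrix $W_\tau(T_1+\zeta I)W_\tau$ is normal. Its eigenvalues are of the form $(\mu+\zeta)/(\mu+|\zeta|)$ with $\mu\ge0$, so they have modulus at least $\cos(3\pi/8)>1/3$. The smallest singular value of $W_\tau(X+\zeta I)W_\tau$ is thus at least $1/6$, which gives \eqref{eq:res}.
\end{proof}

\begin{lemma}\label{lem:neg}
The matrix $H$ has at least $c\,h^{-p}\Lambda^{-2p}$ eigenvalues below $-c\rho$.
\end{lemma}

\begin{proof}
Since $h^{-1/2}\ge\Lambda^5$, there are at least $ch^{-p}\Lambda^{-2p}$ disjoint open cubes of side $4\Lambda^2$, each contained in one region. We construct one test vector in each of them.

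Let $z_0$ be the center of such a cube, and let $\theta\in(0,1)$ be a constant to be chosen. Take $\omega_0$ with $e^{-|\omega_0|^2/2}=\theta\rho$, so that $|\omega_0|^2=O(\Lambda)$, and put
\[
\psi(z)=(\pi\Lambda^2)^{-p/4}\exp\Big(\rmi\omega_0\cdot z-\frac{|z-z_0|^2}{2\Lambda^2}\Big).
\]
Then $\|\psi\|_{L^2}=1$, and a Gaussian integral in Fourier variables gives
\begin{align}
\iint K(z-z')^m\,\overline{\psi(z)}\psi(z')\,\rmd z\,\rmd z'
&=\Big(\frac{4\pi}{2m+\Lambda^{-2}}\Big)^{p/2}\exp\Big(-\frac{|\omega_0|^2}{2m+\Lambda^{-2}}\Big)\nonumber\\
&=(2\pi/m)^{p/2}(\theta\rho)^{1/m}(1+o(1)).\label{eq:packet}
\end{align}

We next transfer $\psi$ to the design. Let $D=\lceil\Lambda\rceil$, let $Q$ be a cell and let $P\in\mathcal P_D$. The Markov and Nikolskii inequalities give $\||P|^2\|_{C^1(Q)}\le CD^{2p+2}\int_Q|P|^2\rmd z$. By \eqref{eq:quad}, we get $\int_Q|P|^2\rmd\nu\ge c\int_Q|P|^2\rmd z$. The Riesz representation theorem then yields a function $\tilde\psi$ on $Q$ such that
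\[
\int_Q\tilde\psi P\,\rmd\nu=\int_Q\psi P\,\rmd z\quad\text{for all }P\in\mathcal P_D,
\qquad\int_Q|\tilde\psi|^2\rmd\nu\le C\int_Q|\psi|^2\rmd z.
\]
Define $\tilde\psi$ in this way on the cells that meet $\{|z-z_0|_\infty\le\Lambda^2\}$, and set $\tilde\psi=0$ elsewhere. The $L^1$ norm of $\psi$ outside these cells is negligible. By Lemma~\ref{lem:poly}, the difference $K^m*(\tilde\psi\nu)-K^m*\psi$ is therefore negligible, uniformly on $\R^p$.

Let $v=N^{-1/2}A^{-1/2}(\tilde\psi(z_i))_i$. Applying the last estimate in each variable of \eqref{eq:packet}, we obtain
\[
\|v\|^2\le C,\qquad v^*T_mv=(2\pi/m)^{p/2}(\theta\rho)^{1/m}(1+o(1)),\quad 1\le m\le M.
\]
On the support of $v$, each $\bar B_m$ is a scalar larger than $c$. Keeping only the term $m=m_*$ of the sum in $H$, and using $\alpha_{m_*}\rho^{1/m_*}=\rho$, we find
\[
v^*Hv\le\rho\,(C\theta-c\theta^{1/m_*})\le\rho\,(C\theta-c\theta^{1/2}).
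\]
For small $\theta$, this gives $v^*Hv\le-c\rho$.

Vectors $v$ and $v'$ from distinct cubes have supports at distance at least $\Lambda^2$. They are orthogonal, and $v^*Hv'$ is negligible. Hence $w^*Hw\le-c\rho\|w\|^2$ on the span of all the test vectors, and the min-max principle concludes the proof.
\end{proof}

\begin{lemma}\label{lem:sym}
With $W=W_{C_0\rho}$, we have $\|W(\Sigma-H)W\|_F^2\le Ch^{-p}\Lambda^{-3p}$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of $i$ such that $z_i$ is within distance $\Lambda$ of the boundary of its region. These points lie in at most $C\Lambda h^{1/2-p}$ cells. For $i\notin\mathcal I$, summing \eqref{eq:quad} over the cells and using that $\varphi$ is Lipschitz gives
\[
d_i=\bar d_i+O\big(h^{1/2}+n^{-\delta/(p+1)}\big)=\bar d_i+O(\Lambda^{-5p}).
\]
Write $\Sigma-H=\Delta'-\sum_{m=2}^M\alpha_m(E_m+E_m')$, where
\[
E_m=\Pi_{\mathcal I^c}(B_m-\bar B_m)T_m,\qquad
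E_m'=\Pi_{\mathcal I}(B_m-\bar B_m)T_m+\tfrac12(\bar B_mT_m-T_m\bar B_m).
\]
The remainder satisfies $\|W\Delta'W\|_F^2\le n\|\Delta'\|^2/\rho^2=o(1)$.

Consider $E_m$. By Lemma~\ref{lem:exp}, $\|\Pi_{\mathcal I^c}(B_m-\bar B_m)\|\le C(\Lambda^{-5p}+\kappa\mathbf 1_{\{m\ge3\}})$. For $m\ge3$,
\[
\kappa(\rho_m/\rho)^{1-1/m}\le\kappa(\rho_m/\rho_2)^{1-1/m}=\kappa^{2/m}N^{-(m-1)(m-2)/m}\le CN^{-2/3}.
\]
Thus \eqref{eq:rel} gives $\alpha_m\|WE_mW\|\le C\Lambda^{-5p}$ for all $m$. By Lemma~\ref{lem:poly}, the numerical rank is at most $C\Lambda^ph^{-p}$; multiplication by $W$ preserves this bound because $\|W\|\le n^2$. By \eqref{eq:frob}, $\|\alpha_mWE_mW\|_F^2\le C\Lambda^{-9p}h^{-p}$.

Consider now $E_m'$. By \eqref{eq:rel} and its transpose, $\alpha_m\|WE_m'W\|\le C$. For $i\notin\mathcal I$, the $(i,j)$ entry of $\bar B_mT_m-T_m\bar B_m$ vanishes unless $|z_i-z_j|\ge\Lambda$. So $\Pi_{\mathcal I^c}E_m'$ is negligible. On the other hand,
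\[
\Pi_{\mathcal I}E_m'=(B_m-\tfrac12\bar B_m)\,\Pi_{\mathcal I}T_m-\tfrac12\Pi_{\mathcal I}T_m\bar B_m
\]
has numerical rank at most $C\Lambda^{p+1}h^{1/2-p}\le C\Lambda^{-3p}h^{-p}$, by Lemma~\ref{lem:poly}. A second use of \eqref{eq:frob} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
\textit{Point $i)$.} We use the following inequality of \citet{K75}. If $X_0$ is Hermitian and $X_1$ is any matrix of the same size, their eigenvalues can be ordered so that
\[
\sum_j|\mu_j(X_1)-\mu_j(X_0)|^2\le2\|X_1-X_0\|_F^2.
\]
Take $\tau=C_0\rho$, $X_0=\tau(H+\tau I)^{-1}$ and $X_1=\tau(\Sigma+\tau I)^{-1}$. The resolvent identity, Equation~\eqref{eq:res} and the bound $\tau\|W\|^2\le1$ give
\[
\|X_1-X_0\|_F\le36\,\|W(\Sigma-H)W\|_F.
\]
Since $H+\zeta I$ is invertible for all real $\zeta\ge\tau$, the matrix $H+\tau I$ is positive definite. By Lemma~\ref{lem:neg}, $X_0$ has at least $ch^{-p}\Lambda^{-2p}$ eigenvalues above $1+2c_1$, for some constant $c_1>0$. By Kahan's inequality and Lemma~\ref{lem:sym}, at most $Ch^{-p}\Lambda^{-3p}$ of them are at distance more than $c_1$ from the corresponding eigenvalue of $X_1$.

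The eigenvalues of $X_1$ are the numbers $\tau/(\mu+\tau)$, where $\mu$ is an eigenvalue of $\bar S$. So at least $ch^{-p}\Lambda^{-2p}$ eigenvalues of $\bar S$ satisfy $|\mu+\tau|\le\tau/(1+c_1)$. For these, $\operatorname{Re}\mu\le-c_1\tau/(1+c_1)$.

\medskip\noindent\textit{Point $ii)$.} The lower bound follows from point $i)$. For the upper bound, let $t>0$ and let $\mathcal C$ be the boundary of the set $\{|\zeta|\ge C_0\rho+1/t,\ |\arg\zeta|\le3\pi/4\}$, oriented upwards. By Lemma~\ref{lem:res}, the spectrum of $-\Sigma$ lies to the left of $\mathcal C$, and
\[
e^{-t\Sigma}=\frac1{2\pi\rmi}\int_{\mathcal C}e^{t\zeta}(\Sigma+\zeta I)^{-1}\rmd\zeta.
\]
On $\mathcal C$, Equation~\eqref{eq:res} gives $\|(\Sigma+\zeta I)^{-1}\|\le6|\zeta|^{-1}$ and $\|(\Sigma+\zeta I)^{-1}T_1^{1/2}\|\le6|\zeta|^{-1/2}$. Integrating over the arc and the two rays, we obtain
\begin{equation}\label{eq:semi}
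\|e^{-t\Sigma}\|\le Ce^{C_0\rho t},\qquad
\|e^{-t\Sigma}T_1^{1/2}\|\le C(\rho+1/t)^{1/2}e^{C_0\rho t}.
\end{equation}
The first bound proves the claim, because $e^{-t\bar S}=A^{1/2}e^{-t\Sigma}A^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Let $v_0\in\mathbb C^n$ be a unit vector with $v_0^*\bar S=\mu v_0^*$ and $\operatorname{Re}\mu\le-c\rho$. Since $\bar S1_n=1_n$ and $\mu\ne1$, we have $v_0^*1_n=0$. Hence
\begin{equation}\label{eq:left}
\|R_t\|\ge|v_0^*R_t|\ge e^{c\rho t}|v_0^*Y|.
\end{equation}
The claims on $R_t$ follow, because $v_0^*Y\ne0$ for almost every $Y$ and $\E|v_0^*Y|^2\ge\sigma^2$. For positive $\lambda$, the residual vector after $m$ steps has conditional mean $(I-\lambda\bar S)^mJY$ given $Y$. We conclude by Jensen's inequality and $|1-\lambda\mu|\ge1+c\lambda\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Write $\mathbf f=(f(x_i))_i$ and $\hat{\mathbf F}_t=(\hat F_t(x_i))_i$.

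\medskip\noindent\textit{Point $i)$.} Define $t_1$ by $e^{c\rho t_1}=n^3$, with $c$ as in \eqref{eq:left}. Then $t_1\le n^5$. By Theorem~\ref{thm:growth}, there is a constant $C_1$ such that $\|e^{-u\bar S}\|\le n^{C_1}$ for $u\le t_1$.

Apply Lemma~\ref{lem:exp} again, now with $b=C_1+8$. Approximate the columns of each $G_m$ by Lemma~\ref{lem:poly}, with $Q=\mathcal Z$, $y=h\sqrt\Lambda$ and $D=\lceil C_2\sqrt\Lambda/h\rceil$. The entrywise error is at most $Cn^{m+1-C_2/2}$. For large $C_2$, the matrix $\bar S$ is therefore within $n^{-C_1-7}$ of a matrix whose range lies in a subspace $V\subset\R^n$ with $1_n\in V$ and $\dim V\le C(\sqrt\Lambda/h)^p$.

Choose an integer $q\asymp\sqrt\Lambda/h$ with $q^p\ge2\dim V$. Let $\chi$ be smooth, compactly supported in $(0,1)^p$ and equal to $1$ on $[1/4,3/4]^p$. For a small constant $c_2$, the functions
\[
f(x)=c_2q^{-\beta}\sum_{\iota\in\{0,\dots,q-1\}^p}\theta_\iota\,\chi(qx-\iota),\qquad|\theta_\iota|\le1,
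\]
belong to $\mathcal F_\beta$. The coefficient vectors for which $\mathbf f\perp V$ form a nonempty polytope, and we take one of its vertices. At least $q^p-\dim V\ge q^p/2$ of its coordinates equal $\pm1$. By Assumption~\ref{ass}, each cube of side $1/(2q)$ in $[0,1]^p$ contains at least $cnq^{-p}$ design points. Thus
\[
\|\mathbf f\|^2\ge cnq^{-2\beta}\ge cn(h^2/\Lambda)^\beta,
\]
and the right-hand side tends to infinity.

With probability at least $1-C/n$, we have $\|Y\|\le n$ and $|v_0^*Y|\ge1/n$. The first bound is Markov's inequality. The second holds because the real or the imaginary part of $v_0^*Y$ is Gaussian with variance at least $\sigma^2/2$. We work on this event.

For $t\le t_1$, the identity $\hat{\mathbf F}_t=\bar Y_n1_n+\bar S\int_0^te^{-u\bar S}JY\rmd u$ gives
\[
|\mathbf f^T\hat{\mathbf F}_t|\le\|\mathbf f\|\,n^{-C_1-7}\,t_1\,n^{C_1}\|Y\|\le\|\mathbf f\|/n.
\]
Hence $\|\hat{\mathbf F}_t-\mathbf f\|\ge\|\mathbf f\|-1/n\ge\|\mathbf f\|/2$. For $t\ge t_1$, Equation~\eqref{eq:left} gives $\|R_t\|\ge n^2$, so that $\|\hat{\mathbf F}_t-\mathbf f\|\ge n^2-2n\ge\|\mathbf f\|$. This proves point $i)$.

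\medskip\noindent\textit{Point $ii)$.} We first derive a general bound for times with $\rho t\le C$, starting from
\[
\hat{\mathbf F}_t-\mathbf f=-e^{-t\bar S}J\mathbf f+(I-e^{-t\bar S}J)\varepsilon.
\]
Let $f\in\mathcal F_\beta$, let $D_0\ge1$ be an integer, and put $\Psi=D_0\log(1+h^2D_0)$. By Jackson's theorem, some $P\in\mathcal P_{D_0}$ approximates $f-n^{-1}\sum_if(x_i)$ within $CD_0^{-\beta}$ on $[-1,2]^p$. In particular, $|P|\le C$ on this cube. Bernstein's bound on the growth of polynomials, applied in each variable, gives
\[
|P(x+w)|\le C\prod_{l=1}^p(1+C|w_l|)^{D_0},\qquad x\in[0,1]^p,\ w\in\mathbb C^p.
\]
The maximum of $(1+Chu)^{D_0}e^{-u^2/4}$ over $u\ge0$ is attained at some $u\le2ChD_0$. Therefore $|P(hw)|\le C\exp(C\Psi+|w-z_j|^2/4)$ for all $j$ and all $w\in\mathbb C^p$.

By the description of the Gaussian reproducing kernel Hilbert space \citep{SHS06}, every entire function $g$ satisfies, for $v\in\R^n$,
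\[
\Big|\sum_iv_ig(z_i)\Big|^2\le N\,v^TG_1v\cdot\pi^{-p}\int_{\mathbb C^p}|g(w)|^2e^{-2|\operatorname{Im}w|^2}\rmd w.
\]
Take $g(w)=P(hw)d(w)$, with $d=K*\nu$ extended analytically. Then
\[
|g(w)|e^{-|\operatorname{Im}w|^2}\le|P(hw)|\,\frac1N\sum_je^{-|w-z_j|^2/2}\le Ce^{C\Psi}\,\frac1N\sum_je^{-|w-z_j|^2/4}.
\]
The last normalized sum is bounded by $C$ and has integral $Cn/N$. With $\mathbf g=(g(z_i))_i$, we get $|v^T\mathbf g|^2\le Cne^{C_3\Psi}v^TG_1v$ for some constant $C_3$. This means that
\[
A^{1/2}\mathbf g=T_1^{1/2}\mathbf w\quad\text{for some $\mathbf w$ with }\|\mathbf w\|^2\le Cne^{C_3\Psi}.
\]
The entries of $J\mathbf f-A\mathbf g$ are $O(D_0^{-\beta}+\kappa/N)$, and $e^{-t\bar S}A\mathbf g=A^{1/2}e^{-t\Sigma}T_1^{1/2}\mathbf w$. The bias is thus controlled by the two bounds in \eqref{eq:semi}.

For the variance, suppose that $\bar S$ is within $1/(nt)$ of a matrix of rank at most $r$, with $r\ge1$. The matrix $I-e^{-t\bar S}J=I-J+\bar S\int_0^te^{-u\bar S}J\rmd u$ is bounded, and is within $C/n$ of a matrix of rank at most $r+1$. Its squared Frobenius norm is therefore at most $Cr$. Altogether,
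\begin{equation}\label{eq:risk}
\sup_{f\in\mathcal F_\beta}\E[\mathcal E(t)]\le C\Big(D_0^{-2\beta}+\frac{\kappa^2}{N^2}+\frac{e^{C_3\Psi}}t+\frac rn\Big).
\end{equation}

Now take $t=N^2$ and $D_0=\lfloor c_3\sqrt\Lambda/h\rfloor$, where $C_3c_3^2\le\delta$. Then $e^{C_3\Psi}\le n^\delta\le N$. By Lemmas~\ref{lem:exp} and~\ref{lem:poly}, we may take $r=C\Lambda^ph^{-p}$. The right-hand side of \eqref{eq:risk} is at most $C(h^2/\Lambda)^\beta+C\Lambda^p/N$. The first term dominates, because $Nh^{2\beta}\ge n^\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
When $k=n$, we have $\kappa=\rho=0$, $A=\diag(1/d_i)$ and $\Sigma=T_1$. The bounds \eqref{eq:semi} follow from the spectral theorem, so \eqref{eq:risk} holds for all $t>0$. Take $D_0=\lceil n^{1/(2\beta+p)}\rceil$ and $t=ne^{C_3\Psi}$. Note that $\Psi\ge c\min(D_0,h^2D_0^2)$ exceeds a positive power of $n$.

Apply Lemma~\ref{lem:poly} with $m=1$, $Q=\mathcal Z$ and $y=\sqrt{1+h^2D_0}-1$. We have $y^2/h^2\le2\Psi$ and $y\ge cn^{-2}$, so the error is at most $Cn^2\exp(2\Psi-D\Psi/(2D_0))$. Taking for $D$ a large constant multiple of $D_0$ allows $r=CD_0^p$ in \eqref{eq:risk}, and the claim follows.
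\end{proof}

\subsection{Proofs for Section~\ref{sec:stable}}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Let $H^r$ be the Sobolev space on $\R^p$. The quantity $Nv^TG_1v$ is a constant multiple of $\|\sum_iv_i\delta_{z_i}\|^2_{H^{-r}}$. We test this distribution against $\sum_iv_i\chi(n^4(\cdot-z_i))$, where $\chi$ is smooth, supported in the open unit ball and equal to $1$ at the origin. This gives $G_1\succeq n^{-C_4}I$ for some constant $C_4$. We apply Lemma~\ref{lem:exp} with $b=C_4+1$.

The Fourier transform of $K$ satisfies $\hat K*\hat K\le C\hat K$, because it is integrable and one of $|\omega'|$, $|\omega-\omega'|$ is always at least $|\omega|/2$. By induction,
\begin{equation}\label{eq:dom}
0\preceq G_m\preceq CG_1,\qquad1\le m\le M.
\end{equation}
Let $\mathcal M$ be the Banach algebra of pointwise multipliers of $H^r$. By duality, a real $\psi\in\mathcal M$ acts on $H^{-r}$ with norm $\|\psi\|_{\mathcal M}$. The Cauchy--Schwarz inequality for $G_m$ and \eqref{eq:dom} then give
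\begin{equation}\label{eq:mult}
|v^T\diag(\psi(z_i))\,G_mv|\le C\|\psi\|_{\mathcal M}\,v^TG_1v.
\end{equation}

We use two classical facts, valid for $r>p/2$. First, $\|\psi\|_{\mathcal M}$ is equivalent to $\sup_y\|\chi(\cdot-y)\psi\|_{H^r}$ \citep{S67}. Second, composition with a smooth function $\Phi$ such that $\Phi(0)=0$ maps bounded sets of real functions in $H^r$ to bounded sets \citep[Chapter~5]{RS96}. By localization, the same is true in $\mathcal M$.

The kernel $K$ belongs to the algebra $H^r$ and is smooth away from the origin, and all its derivatives are $O(e^{-|z|/2})$ at infinity. Hence $\|\chi(\cdot-y)K^l\|_{H^r}\le Ce^{-|y|/2}$ for $1\le l\le M$. Since cells have bounded $\nu$-mass, the functions $K^l*\nu$ are bounded in $\mathcal M$, uniformly in $n$. Choose a fixed $\Phi$ equal to $1/u$ on an interval $[c,C]$ containing all the $d_i$. Then $\Phi(d)$ is bounded in $\mathcal M$, and $P_{l,i}$ is the value at $z_i$ of $N^{1-l}\Phi(d)^l\,(K^l*\nu)$. The last assertion of Lemma~\ref{lem:exp} now yields
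\[
\diag(d_i)\,\bar S=G_1+\sum_{m=1}^M\diag(\psi_m(z_i))\,G_m+\diag(d_i)\,\Delta,\qquad\|\psi_m\|_{\mathcal M}\le C/N.
\]
By \eqref{eq:mult} and the choice of $b$, we have $v^T\diag(d_i)\bar Sv\ge\frac12v^TG_1v$ for all $v\in\R^n$. Along $v(t)=e^{-t\bar S}v(0)$, it follows that
\[
\frac{\rmd}{\rmd t}\sum_id_iv_i(t)^2\le-n^{-C_4}\|v(t)\|^2.
\]
Since $c\le d_i\le C$, the norm $\|e^{-t\bar S}\|$ is bounded by $C$ and tends to zero exponentially fast. All the claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spline}]
Let $u^T\Gamma u$ be the smallest penalty of a function with values $u$ at the $n$ design points. The matrix $\Gamma$ is positive semidefinite, and its kernel consists of the value vectors of polynomials of degree less than $r$. So $\Pi_\xi+\Gamma$ is positive definite. The subsampled smoothing matrix is $(\Pi_\xi+\Gamma)^{-1}\Pi_\xi$, whence $I-\bar S=\E_\xi[(\Pi_\xi+\Gamma)^{-1}]\,\Gamma$. This matrix has the same eigenvalues as $\E_\xi[X_\xi]$, where
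\[
0\preceq X_\xi=\Gamma^{1/2}(\Pi_\xi+\Gamma)^{-1}\Gamma^{1/2}\preceq I.
\]
It remains to exclude the eigenvalue $1$. If $\E_\xi[X_\xi]v=v$, then $X_\xi v=v$ for every $\xi$. The vector $u_\xi=(\Pi_\xi+\Gamma)^{-1}\Gamma^{1/2}v$ then satisfies $\Gamma^{1/2}u_\xi=v$ and $\Pi_\xi u_\xi=0$. These vectors differ by elements of $\ker\Gamma$, so any one of them agrees with a polynomial of degree less than $r$ on each set of $k>r$ design points. Its divided differences of order $r$ all vanish. It therefore lies in $\ker\Gamma$, and $v=0$.
\end{proof}

\end{document}
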